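# The ground state eigenvalue curve determines a generic discrete Gross–Pitaevskii equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite difference Gross–Pitaevskii equation is specified by an interaction strength $\beta$ and a symmetric irreducible matrix $B$ with nonpositive off-diagonal entries, which encodes the grid and the potential. We ask whether the ground state eigenvalue, as a function of $\beta$, determines $B$. On every connected grid with $n$ points, and for all potentials outside a proper algebraic subset of $\mathbb R^n$, we prove that it determines $B$ up to renumbering, among all such matrices of any order. If the grid is known, $n+1$ generic values of $\beta$ suffice. More generally, if $B$ has a nondegenerate equitable quotient, then the matrices with the same eigenvalue curve are exactly those with the same quotient. A criterion modulo 3 verifies nondegeneracy for explicit families of grids and harmonic traps.

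**Keywords** Gross–Pitaevskii equation · Nonlinear eigenvalue · Ground state · Inverse problem · Equitable partition

**Mathematics Subject Classification** 65H17 · 15A29 · 65F18

## 1 Introduction

The ground state of a non-rotating Bose–Einstein condensate in a trap $V$ is the positive normalized solution of the Gross–Pitaevskii equation (GPE) $-\Delta\phi+V\phi+\beta\phi^3=\lambda\phi$. Finite differences turn this equation into an eigenvalue problem with eigenvector nonlinearity (NEPv),

$$\beta x^{[3]}+Bx=\lambda x,\qquad x^Tx=1. \tag{1}$$

Here $x^{[k]}$ is the entrywise power, the cell volume is absorbed into $\beta$, and $B=A+\mathrm{diag}(V)$, where $A$ is the discrete negative Laplacian. For each $\beta>0$ there is exactly one positive solution. We denote its eigenvalue, the chemical potential, by $\lambda_B(\beta)$.

Huang and Yang [10] compute $\lambda_B(\beta)$ by a Newton–Bisection iteration. Up to scaling, their inner loop finds the positive solution $u(\lambda)$ of the unconstrained NEPv

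$$u^{[3]}+Bu=\lambda u, \tag{2}$$

which was studied by Choi et al. [3, 4]. Their outer loop solves $M_B(\lambda)=\beta$, where $M_B(\lambda)=\|u(\lambda)\|^2$. The bisection therefore sees the matrix only through one increasing scalar function, whose inverse is $\lambda_B$. We ask how much of $B$ this function retains. Can two different traps, or two different grids, have the same chemical potential at every interaction strength?

Several related inverse problems have been studied. Shibata recovered the nonlinear term of a semilinear elliptic equation from its $L^2$ bifurcation curve [12], and treated an unknown coefficient of the nonlinear term in one dimension [13]. The reconstruction of a potential from measurements on ground and excited states is discussed in [15, Sect. 3.6]. For $\beta=0$, even the whole spectrum is usually insufficient: a generic spectrum is attained by $n!$ complex potentials [6]. Special potentials can be recognized from the spectrum by theorems of Ambarzumian type [9]. For linear periodic lattice operators, Gieseker, Knörrer and Trubowitz [7] used algebraic geometry to recover generic potentials from Bloch varieties. We know of no earlier theorem that recovers the matrix $B$ from $\lambda_B$ alone.

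We show that generically nothing is lost. For any connected grid and all potentials outside a proper algebraic set, $\lambda_B$ determines every entry of $B$ up to renumbering (Theorem 3). The competing matrix need not be generic, and it may have a different order or sparsity pattern. If $A$ is known, then $n+1$ generic samples of $\lambda_B$ suffice, and $n-1$ do not (Theorem 4).

Symmetry can destroy uniqueness. Our main result, Theorem 2, describes the resulting ambiguity exactly whenever the reduced matrix satisfies a nondegeneracy condition. The proof continues the ground state to complex $\lambda$ and identifies the site densities $u_i^2$ inside the function field generated by $\lambda$ and $M_B$.

Section 2 contains the definitions. Section 3 studies the complex solution curve of (2). Section 4 proves the uniqueness theorems, Section 5 gives explicit examples, and Section 6 states what remains open.

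## 2 Preliminaries

We write $\|\cdot\|$ for the 2-norm, $e_k$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. Transposes are never conjugated. Let $\mathcal S$ be the set of real symmetric irreducible matrices, of any order, with nonpositive off-diagonal entries. Adding a large multiple of $I$ makes such a matrix a nonsingular $M$-matrix and only translates $\lambda$.

**Lemma 1** ([4, Theorems 1 and 2]). *Let $B\in\mathcal S$ and $\mu=\lambda_{\min}(B)$. For each $\lambda>\mu$, equation (2) has a unique positive solution $u(\lambda)$. This solution is continuous and increasing in $\lambda$.*

We record some consequences. By the Perron–Frobenius theorem, $\lambda$ is the smallest eigenvalue of $B+\mathrm{diag}(u^{[2]})$. Hence $J=3\,\mathrm{diag}(u^{[2]})+B-\lambda I$ is positive definite, as observed in [10]. It follows that $M_B$ is real analytic and $M_B'=2u^TJ^{-1}u>0$.

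For $B$ of order $n$, the same eigenvalue characterization and the identity $\sum_i u_i^4=u^T(\lambda I-B)u$ give

$$\lambda-\mu\le M_B(\lambda)\le n(\lambda-\mu).$$

Thus $M_B$ maps $(\mu,\infty)$ onto $(0,\infty)$, and the substitution $u=\sqrt\beta\,x$ shows that $\lambda_B=M_B^{-1}$. The function $\lambda_B(\beta)$ is analytic in $\beta$, and it is semialgebraic in $(B,\beta)$ by the Tarski–Seidenberg theorem. Therefore

$$\text{two functions }\lambda_B,\ \lambda_{\widetilde B}\text{ either coincide or agree at only finitely many points.} \tag{3}$$

**Definition 1** (Equitable quotient, cf. [8, Ch. 9]). Let $P$ be an $n\times m$ matrix of zeros and ones, with exactly one 1 in each row and no zero column. If $BP=PQ$ and $w=P^T\mathbf 1$, we call $(Q,w)$ a *quotient* of $B$.

The columns of $P$ partition the grid into cells, and $w$ lists the cell sizes. The orbits of any group of permutation symmetries of $B$ give a quotient. The trivial quotient is $(B,\mathbf 1)$.

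**Definition 2** (Nondegeneracy). A matrix $Q\in\mathbb C^{m\times m}$ is *nondegenerate* if

$$\operatorname{rank}\,\big[\,3\beta\,\mathrm{diag}(x^{[2]})+Q-\lambda I,\ \ -x\,\big]=m \tag{4}$$

whenever $\beta,\lambda\in\mathbb C$, $x\in\mathbb C^m\setminus\{0\}$ and $\beta x^{[3]}+Qx=\lambda x$.

By scaling, it is enough to check $\beta=0$ and $\beta=1$. For $\beta=0$, condition (4) says that all eigenvalues of $Q$ are algebraically simple. For $\beta=1$, it excludes secondary bifurcations, real or complex, but allows turning points.

## 3 The solution curve of the unconstrained NEPv

For $Q\in\mathbb C^{m\times m}$, put $r(v,\lambda)=v^{[3]}+Qv-\lambda v$. Write $\lambda=t^2$. Let $\mathbb L$ be the field of germs of meromorphic functions at $t=\infty$, and let $\overline{\mathbb L}$ be an algebraic closure.

The substitution $v=tz$ turns $r=0$ into

$$z^{[3]}-z+t^{-2}Qz=0.$$

At $t=\infty$ the equations decouple; this is the anti-continuum limit [11]. By the implicit function theorem, each $s\in\{0,\pm1\}^m$ gives a solution $v^s\in\mathbb L^m$ with

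$$v^s_k=s_kt-\frac{(Qs)_k}{3s_k^2-1}\,t^{-1}+O(t^{-3}). \tag{5}$$

We call $v^s$ a *branch*. We have $v^{-s}=-v^s$ and $v^0=0$. The algebra $\mathbb C(\lambda)[v]/(r_1,\dots,r_m)$ is spanned by the $3^m$ monomials $v^\alpha$ with $\alpha\in\{0,1,2\}^m$. Hence the $3^m$ branches are all the solutions of $r=0$ in $\overline{\mathbb L}^m$.

**Lemma 2.** *If $(Q,w)$ is a quotient of $B\in\mathcal S$, then for large $t>0$,*

$$u(\lambda)=Pv^{\mathbf 1},\qquad M_B(\lambda)=\sum_kw_k(v_k^{\mathbf 1})^2 .$$

*Consequently, matrices in $\mathcal S$ with a common quotient have the same eigenvalue curve.*

*Proof.* Since $Q$ is real, $v^{\mathbf 1}$ is real and positive for large $t$. The vector $Pv^{\mathbf 1}$ solves (2), so it equals $u(\lambda)$ by Lemma 1. The last assertion follows from (3). ∎

From now on we also regard $u(\lambda)$ and $M_B$ as germs at infinity.

Every nonzero solution of $r=0$ is a zero of

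$$D(v,\lambda)=\det\big(\mathrm{diag}(v^{[2]})+Q-\lambda I\big).$$

We remove the trivial branch by working in the ring

$$R_Q=\mathbb C[v,\lambda]/(r_1,\dots,r_m,D).$$

Let $\Sigma=\{0,\pm1\}^m\setminus\{0\}$. For $s\in\Sigma$, the formula $f^s=f(v^s,t^2)$ defines a homomorphism $R_Q\to\mathbb L$. We write $\deg_t$ for the exponent of the leading term of a germ, with $\deg_t0=-\infty$.

**Lemma 3.** *The monomials $v^\alpha$ with $\alpha\in\{0,1,2\}^m$ and $\alpha\neq(2,\dots,2)$ form a basis of $R_Q$ over $\mathbb C[\lambda]$. If $f=\sum_\alpha c_\alpha(\lambda)v^\alpha\ne0$ in this basis, then*

$$\max_{s\in\Sigma}\deg_tf^s=\max_\alpha\,(2\deg c_\alpha+|\alpha|). \tag{6}$$

*In particular, an element of $R_Q$ that is bounded on every branch $s\in\Sigma$ is constant.*

*Proof.* A monomial outside the list is divisible by some $v_k^3$ or equals $v_1^2\cdots v_m^2$. Using $r_k$ or $D$, we can replace it by a $\mathbb C[\lambda]$-combination of monomials of smaller degree in $v$. So the listed monomials span $R_Q$.

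Suppose that the $c_\alpha$ are not all zero, and let $\delta$ be the right side of (6). By (5),

$$f^s=\hat f(s)\,t^\delta+O(t^{\delta-1}),$$

where $\hat f$ is a nontrivial linear combination of the listed monomials. Polynomials of degree at most two in each variable correspond bijectively to functions on $\{0,\pm1\}^m$. Those that vanish on $\Sigma$ are the multiples of $\prod_k(1-s_k^2)$, and this product contains the excluded monomial. Hence $\hat f(s)\neq0$ for some $s\in\Sigma$. This proves both linear independence and (6). ∎

The next lemma uses the sign pattern of $B$. It needs no nondegeneracy.

**Lemma 4.** *Let $B\in\mathcal S$ and $u=u(\lambda)$. Every product $u_iu_j$ is integral over $\mathbb C[\lambda]$ and belongs to the field $\mathbb C(\lambda,M_B)$.*

*Proof.* Integrality follows from Lemma 3 with $Q=B$. Denote the branches of $B$ by $u^\sigma$, $\sigma\in\{0,\pm1\}^n$, so that $u=u^{\mathbf 1}$. By (5),

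$$\sum_i(u_i^\sigma)^2=\|\sigma\|^2\lambda-\sigma^TB\sigma+O(\lambda^{-1}). \tag{7}$$

Let $\tau:\mathbb C(\lambda,u)\to\overline{\mathbb L}$ be an embedding that fixes $\mathbb C(\lambda,M_B)$. Then $\tau(u)$ solves (2), so $\tau(u)=u^\sigma$ for some $\sigma$. Comparing (7) for $\sigma$ and for $\mathbf 1$ gives $\sigma\in\{\pm1\}^n$ and

$$0=\sigma^TB\sigma-\mathbf 1^TB\mathbf 1=\sum_{i\ne j}|b_{ij}|(1-\sigma_i\sigma_j).$$

Irreducibility forces $\sigma=\pm\mathbf 1$. Thus every such $\tau$ fixes $u_iu_j$, which proves that $u_iu_j\in\mathbb C(\lambda,M_B)$. ∎

**Lemma 5.** *If $Q$ is nondegenerate, then $R_Q$ is an integrally closed domain, and the map $f\mapsto f^s$ is injective for every $s\in\Sigma$.*

*Proof.* Let $(v_0,\lambda_0)$ be a common zero of $r$ and $D$. If $v_0\ne0$, then the Jacobian of $r$ has rank $m$ by (4). If $v_0=0$, then $\lambda_0$ is a simple root of $\chi(\lambda)=\det(Q-\lambda I)$, and the Jacobian of $(r,D)$ is

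$$\begin{bmatrix}Q-\lambda_0I&0\\0&\chi'(\lambda_0)\end{bmatrix},$$

which also has rank $m$. So every Zariski tangent space has dimension at most one.

By Lemma 3, $\lambda-\lambda_0$ is not a zero divisor, so the local ring at $(v_0,\lambda_0)$ has dimension at least one. Hence $R_Q$ is a regular ring, and therefore a finite product of integrally closed domains. An idempotent $f$ satisfies $f^s\in\{0,1\}$ for all $s$, so it is constant by Lemma 3. The product therefore has only one factor.

Finally, $R_Q$ is a domain that is integral over $\mathbb C[\lambda]$, so each of its nonzero ideals contains a nonzero polynomial in $\lambda$. The kernel of $f\mapsto f^s$ contains none. ∎

**Theorem 1.** *Suppose that $B\in\mathcal S$ has a quotient $(Q,w)$ with $Q$ nondegenerate of order $m$. Then $M_B$ has degree $(3^m-1)/2$ over $\mathbb C(\lambda)$. If $B$ itself is nondegenerate, then the minimal polynomial $\Phi\in\mathbb C[\lambda,\beta]$ of $M_B$ vanishes at every $(\lambda,\beta)\in\mathbb C^2$ for which (1) has a solution $x\in\mathbb C^n$.*

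*Proof.* Identify $R_Q$ with its image under $f\mapsto f^{\mathbf 1}$. Its fraction field has degree $3^m-1$ over $\mathbb C(\lambda)$, and its embeddings over $\mathbb C(\lambda)$ are the maps $f\mapsto f^s$. By Lemmas 2 and 4, such an embedding fixes $M_B$ exactly when it fixes all products $v_kv_l$, that is, when $s=\pm\mathbf 1$. This gives the degree. The coefficients of $\Phi$ are polynomials in $\lambda$ because $M_B$ is integral.

If $Q=B$, then $\Phi(\lambda,v^Tv)=0$ in $R_B$. For a solution $x$ of (1), the vector $v=\sqrt\beta\,x$ satisfies $r=0$, $D=0$ and $v^Tv=\beta$. ∎

**Remark 1.** For nondegenerate $B$, the eigenvalues of all real excited states, and all eigenvalues of $B$, thus lie on the irreducible algebraic curve that continues the ground state curve. This parallels the connection of energy levels by analytic continuation that Bender and Wu [1] found for the anharmonic oscillator. By (7), the $n$ sheets of slope one at infinity are $\lambda-b_{ii}+O(\lambda^{-1})$, so the diagonal of $B$ can be read from them.

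## 4 Recovering the matrix from the eigenvalue curve

**Theorem 2.** *Suppose that $B\in\mathcal S$ has a quotient $(Q,w)$ with $Q$ nondegenerate. For any $\widetilde B\in\mathcal S$, the following are equivalent:*

1. *$\lambda_{\widetilde B}(\beta)=\lambda_B(\beta)$ for infinitely many $\beta>0$;*
2. *$\lambda_{\widetilde B}=\lambda_B$ on $(0,\infty)$;*
3. *$(Q,w)$ is a quotient of $\widetilde B$.*

*In particular, if $B$ is nondegenerate, these conditions hold if and only if $\widetilde B=\Pi B\Pi^T$ for a permutation matrix $\Pi$.*

*Proof.* By (3) and Lemma 2, it remains to show that the second condition implies the third. Let $m$ and $\tilde n$ be the orders of $Q$ and $\widetilde B$. Let $u^\sigma$ denote the branches of $\widetilde B$, and put $u=u^{\mathbf 1}$. Identify $R_Q$ with its image under $f\mapsto f^{\mathbf 1}$, so that $v=v^{\mathbf 1}$, and let $K$ be its fraction field. By hypothesis,

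$$M_{\widetilde B}=\sum_{i=1}^{\tilde n}u_i^2=\sum_{k=1}^mw_kv_k^2\in K. \tag{8}$$

We will prove that each $u_i^2$ equals some $v_k^2$.

Suppose first that $m=1$. Then $v_1^2=\lambda-Q$, so $M_{\widetilde B}\in\mathbb C(\lambda)$. By Lemma 4 and (5), each $u_iu_j$ is a polynomial of the form $\lambda+c_{ij}$. The identity $u_i^2u_j^2=(u_iu_j)^2$ forces all $c_{ij}$ to be equal, and (8) gives $u_i^2=v_1^2$. In Steps 1–3 we may therefore assume $m\ge2$.

*Step 1: the densities of $\widetilde B$ define quadratic functions with values in $\{0,1\}$.* By Lemma 4 and (8), the germ $g_i=u_i^2$ lies in $K$ and is integral over $\mathbb C[\lambda]$. Lemma 5 gives $g_i\in R_Q$.

For $s\in\Sigma$, extend $f\mapsto f^s$ to an embedding $\tau_s$ of the algebraic extension $K(u)$ into $\overline{\mathbb L}$. Then $\tau_s(u)$ is a branch $u^{\sigma(s)}$ of $\widetilde B$. Put $\psi_i(s)=\sigma_i(s)^2\in\{0,1\}$. By (5),

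$$g_i^s=\begin{cases}\lambda+O(1),&\psi_i(s)=1,\\ O(\lambda^{-1}),&\psi_i(s)=0.\end{cases} \tag{9}$$

By (6), $g_i$ is a multiple of $\lambda$ plus a polynomial of degree at most two in $v$. Comparing coefficients of $t^2$ gives

$$\psi_i(s)=c+\sum_ka_ks_k^2+\sum_{k<l}a_{kl}s_ks_l\qquad(s\in\Sigma), \tag{10}$$

with coefficients that depend on $i$. From $g_i^{\mathbf 1}=u_i^2$ and (8) we also have

$$\psi_i(\mathbf 1)=1,\qquad \sum_i\psi_i(s)=\sum_kw_ks_k^2 . \tag{11}$$

*Step 2: no $\psi_i$ is constant.* Suppose that $\psi_i\equiv1$. By (9) and Lemma 3, $g_i=\lambda+c'$ for a constant $c'$. The $i$-th equation for $u$ then reads

$$\sum_{j\ne i}|\tilde b_{ij}|\,u_j=(c'+\tilde b_{ii})\,u_i .$$

Its leading terms give $c'+\tilde b_{ii}=\sum_{j\neq i}|\tilde b_{ij}|$. Applying $\tau_s$ and taking leading terms again gives

$$\sum_{j\ne i}|\tilde b_{ij}|\,\big(\sigma_j(s)-\sigma_i(s)\big)=0 .$$

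Since $\sigma_i(s)=\pm1$, the summands are all nonpositive or all nonnegative, so they vanish. Hence $\psi_j\equiv1$ whenever $\tilde b_{ij}\ne0$. By irreducibility, $\psi_j\equiv1$ for every $j$. This contradicts (11), because $\sum_kw_ks_k^2$ is not constant on $\Sigma$.

*Step 3: each $g_i$ equals some $v_k^2$.* We first show that $\psi_i(s)=s_k^2$ for some $k$.

Let $m\geq3$, and let $j,k,l$ be distinct with $k<l$. By (10),

$$a_{kl}=\psi_i(e_j+e_k+e_l)-\psi_i(e_j+e_k)-\psi_i(e_j+e_l)+\psi_i(e_j),$$

$$2a_{kl}=\psi_i(e_k+e_l)-\psi_i(e_k-e_l).$$

So $a_{kl}$ is an integer of modulus at most $1/2$, and all mixed terms vanish. Each $a_k=\psi_i(e_j+e_k)-\psi_i(e_j)$ is then an integer. The largest and smallest of the four values in the first formula differ by $|a_k|+|a_l|$, so $|a_k|+|a_l|\le1$. Thus at most one $a_k$ is nonzero. Step 2 and $\psi_i(\mathbf 1)=1$ leave only $\psi_i=s_k^2$.

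Let $m=2$. By (11), $\tilde n=w_1+w_2$, and $\psi_i(s)=1$ for all $i$ whenever $s_1s_2\neq0$. Since $\psi_i$ is even, Step 2 gives $\psi_i(e_1)+\psi_i(e_2)\le1$. By (11), these $\tilde n$ quantities add up to $\tilde n$, so each equals 1. Thus $\psi_i$ is $s_1^2$ or $s_2^2$.

In both cases, (5) and (9) show that $g_i-v_k^2$ is bounded on every branch. It is therefore constant. It tends to zero on any branch with $s_k=0$, so $g_i=v_k^2$.

*Step 4: the matrix.* For every $m\ge1$ we now have $u_i^2=v_{k(i)}^2$ for some index $k(i)$. Both $u_i$ and $v_{k(i)}$ have leading term $t$, so they are equal. Write this as $u=\widetilde Pv$, where row $i$ of $\widetilde P$ is $e_{k(i)}^T$. Applying $f\mapsto f^{e_k}$ to (8) shows that column $k$ of $\widetilde P$ contains exactly $w_k$ ones. Moreover,

$$\widetilde B\widetilde Pv=\lambda u-u^{[3]}=\widetilde P(\lambda v-v^{[3]})=\widetilde PQv .$$

The germs $v_1,\dots,v_m$ are linearly independent by Lemma 3. Hence $\widetilde B\widetilde P=\widetilde PQ$, and $(Q,w)$ is a quotient of $\widetilde B$.

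If $(Q,w)=(B,\mathbf 1)$, then $\widetilde P$ is a permutation matrix, which gives the last assertion. ∎

### 4.1 Generic potentials

**Lemma 6.** *The degenerate matrices form an algebraic subset of $\mathbb C^{m\times m}$.*

*Proof.* The set is constructible by Chevalley's theorem. It therefore suffices to show that it is closed in the Euclidean topology.

Let $(\beta,\lambda,x)$ be a solution at which (4) fails, scaled so that $\|x\|_\infty=1$. Suppose $\lambda\ne0$, and put $z=\sqrt{\beta/\lambda}\,x$ and $\eta=\|Q\|_\infty/|\lambda|$. Then $z^{[3]}-z+Qz/\lambda=0$, which gives

$$\|z\|_\infty^2\le1+\eta,\qquad |z_k^3-z_k|\le\eta\sqrt{1+\eta}.$$

If $\eta$ is below a suitable absolute constant, every $z_k$ is so close to $\{0,\pm1\}$ that $\mathrm{diag}(3z_k^2-1)+Q/\lambda$ is invertible. Then (4) holds, a contradiction.

Thus $|\lambda|\le C\|Q\|_\infty$ for an absolute constant $C$. A coordinate with $|x_k|=1$ gives $|\beta|\le|\lambda|+\|Q\|_\infty$. For a convergent sequence of degenerate matrices, the triples $(\beta,\lambda,x)$ therefore have a convergent subsequence. Its limit shows that the limit matrix is degenerate. ∎

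**Theorem 3.** *Let $A\in\mathcal S$ have order $n$. There is a proper algebraic subset $Z\subset\mathbb R^n$ such that $B=A+\mathrm{diag}(V)$ is nondegenerate for every $V\notin Z$. For these $V$, a matrix $\widetilde B\in\mathcal S$ satisfies $\lambda_{\widetilde B}=\lambda_B$ if and only if it is permutation similar to $B$.*

*Proof.* A nonzero complex polynomial cannot vanish on all of $\mathbb R^n$. By Lemma 6 and Theorem 2, it is therefore enough to find one $V\in\mathbb C^n$ for which $A+\mathrm{diag}(V)$ is nondegenerate.

The polynomial $p(V)=\det(A+\mathrm{diag}(V))$ is irreducible. Indeed, it has degree one in each variable, so a factorization would split the variables into two nonempty sets. The coefficients of $p$ are the principal minors of $A$. For $i$ and $j$ in different sets we would get $a_{ii}a_{jj}-a_{ij}^2=a_{ii}a_{jj}$, contrary to the irreducibility of $A$.

Hence $p(V-\lambda\mathbf 1)$ is irreducible and has degree $n$ in $\lambda$. Its resultant in $\lambda$ with each principal minor of order $n-1$ of $A+\mathrm{diag}(V)-\lambda I$ is therefore a nonzero polynomial in $V$. Let $U\subset\mathbb C^n$ be the nonempty open set on which none of these resultants vanishes. For $V\in U$, no eigenvector of $A+\mathrm{diag}(V)$ has a zero entry.

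For $\beta\in\{0,1\}$, consider

$$G_\beta(x,\lambda,V)=\beta x^{[3]}+(A+\mathrm{diag}(V)-\lambda I)x$$

on $(\mathbb C^n\setminus\{0\})\times\mathbb C\times U$. Suppose that $y^T$ annihilates the derivative of $G_\beta$ at a point. The derivatives in $V$ give $y_ix_i=0$ for all $i$. The derivatives in $x$ then give $(A+\mathrm{diag}(V)-\lambda I)y=0$. Since $x\neq0$, the vector $y$ has a zero entry, and so $y=0$.

Thus $G_0$ and $G_1$ are submersions. By the parametric transversality theorem, for almost every $V\in U$, zero is a regular value of both maps $G_\beta(\cdot,\cdot,V)$. This is condition (4). ∎

### 4.2 Finitely many interaction strengths

The passage to finitely many samples is a dimension count of the kind used by Sontag [14].

**Theorem 4.** *Let $A\in\mathcal S$ have order $n$, and write $B_V=A+\mathrm{diag}(V)$.*

1. *Let $V\in\mathbb R^n$ be such that $B_V$ is nondegenerate. For almost every $(\beta_0,\dots,\beta_n)\in(0,\infty)^{n+1}$, the following holds: if $W\in\mathbb R^n$ satisfies $\lambda_{B_W}(\beta_j)=\lambda_{B_V}(\beta_j)$ for $j=0,\dots,n$, then $B_W$ is permutation similar to $B_V$.*
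2. *Fix any $n-1$ positive values of $\beta$. For almost every $V\in\mathbb R^n$, infinitely many potentials have the same ground state eigenvalues as $V$ at these values.*

*Proof.* For the first part, let $T$ be the set of all $(W,\beta_0,\dots,\beta_n)$ for which the $n+1$ equalities hold and $B_W$ is not permutation similar to $B_V$. This set is semialgebraic. By Theorem 2, its fibre over each $W$ is finite, so $\dim T\le n$. Its projection to $(0,\infty)^{n+1}$ therefore has measure zero.

For the second part, the samples define a semialgebraic map $\mathbb R^n\to\mathbb R^{n-1}$. The union of its finite fibres is a semialgebraic set of dimension at most $n-1$. ∎

## 5 Explicit examples

Theorem 3 does not decide whether a given matrix is nondegenerate. The following test can, because cubing is additive in characteristic 3. Proving transversality by reduction modulo a prime is an idea from complex dynamics, due to Gleason and developed by Epstein [5].

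**Theorem 5.** *Let $Q$ be a rational $m\times m$ matrix whose entries have denominators prime to 3. If its characteristic polynomial is irreducible modulo 3, then $Q$ is nondegenerate.*

*Proof.* The eigenvalues of $Q$ are simple, so only $\beta=1$ needs checking. Suppose that there are $\lambda\in\mathbb C$ and nonzero $v,y\in\mathbb C^m$ with

$$r(v,\lambda)=0,\qquad y^TJ=0,\qquad y^Tv=0,$$

where $J=3\,\mathrm{diag}(v^{[2]})+Q-\lambda I$. Extend the 3-adic absolute value to an absolute value $|\cdot|_3$ on $\mathbb C$, and use the same symbol for the maximum norm of a vector.

A largest coordinate of $v$ gives $|v|_3^2\le\max(1,|\lambda|_3)$. If $|\lambda|_3>1$, then $J/\lambda$ reduces to $-I$ over the residue field, so $J$ is invertible. This is impossible. Hence $|\lambda|_3\le1$ and $|v|_3\le1$.

Scale $y$ so that $|y|_3=1$, and write $v=cx$ with $|x|_3=1$ and $|c|_3\le1$. Pass to the residue field, keeping the same letters. Then $x$ and $y$ are nonzero, and

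$$c^2x^{[3]}=(\lambda I-Q)x,\qquad y^TQ=\lambda y^T,\qquad y^Tx=0. \tag{12}$$

Put $\lambda_j=\lambda^{3^j}$ and $y^{(j)}=y^{[3^j]}$. The entries of $Q$ now lie in $\mathbb F_3$, so $y^{(j)}$ is a left eigenvector with eigenvalue $\lambda_j$. Since the characteristic polynomial is irreducible, $\lambda_0,\dots,\lambda_{m-1}$ are distinct. Thus $y^{(0)},\dots,y^{(m-1)}$ form a basis.

Let $\xi_j=(y^{(j)})^Tx$. Multiplying the first equation of (12) by $(y^{(j)})^T$ gives

$$c^2\xi_{j-1}^3=(\lambda_0-\lambda_j)\,\xi_j,\qquad j=1,\dots,m-1 .$$

Since $\xi_0=0$, all $\xi_j$ vanish. Hence $x=0$, a contradiction. ∎

**Example 1.** The matrix

$$B=\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&3\end{bmatrix}$$

has characteristic polynomial $X^3-7X^2+14X-7$, which has no root modulo 3. So $\lambda_B$ determines $B$ in $\mathcal S$ up to renumbering.

**Example 2.** Let $B$ be $I$ plus the Laplacian of any connected graph with $n$ vertices. It has the nondegenerate quotient $Q=[1]$, $w=n$, and $\lambda_B(\beta)=1+\beta/n$ regardless of the graph. So quotients cannot be omitted from Theorem 2.

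We finally treat the Dirichlet finite difference Laplacians used in [10]. Call an integer $q\ge4$ *admissible* if it is a power of 2, or if it is a prime for which 3 generates $(\mathbb Z/q\mathbb Z)^\times/\{\pm1\}$. Every prime $q$ with $(q-1)/2$ prime is admissible.

**Theorem 6.** *Let $A$ be the standard second-order discrete negative Dirichlet Laplacian on $[0,1]^d$, with mesh sizes $1/q_1,\dots,1/q_d$. Assume that the $q_\nu$ are admissible and that the numbers $m_\nu=\lfloor q_\nu/2\rfloor$ are pairwise coprime. Let $V$ be any real grid potential that is invariant under each reflection $x_\nu\mapsto1-x_\nu$. Let $(Q_\gamma,w)$ be the quotient of $A+\gamma\,\mathrm{diag}(V)$ by these reflections.*

*Then $Q_\gamma$ is nondegenerate for all but finitely many $\gamma\in\mathbb R$, and in particular for $\gamma=0$. For the harmonic trap $V=\sum_\nu(x_\nu-\frac12)^2$, it is nondegenerate for every $\gamma\in3\mathbb Z$. In all these cases, Theorem 2 describes every matrix in $\mathcal S$ with the same eigenvalue curve.*

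*Proof.* The matrix $Q_0$ has integer entries and order $m_1\cdots m_d$. Put $\zeta_\nu=e^{\pi i/q_\nu}$. The symmetric eigenvector $\prod_\nu\sin(\pi x_\nu)$ of $A$ shows that $Q_0$ has the eigenvalue

$$\theta_1+\dots+\theta_d,\qquad \theta_\nu=q_\nu^2(2-\zeta_\nu-\zeta_\nu^{-1}).$$

Reduce modulo a prime above 3. Since $3\nmid2q_\nu$, the root $\zeta_\nu$ still has order $2q_\nu$. The degree of $\theta_\nu$ over $\mathbb F_3$ is therefore the order of 3 in $(\mathbb Z/2q_\nu\mathbb Z)^\times/\{\pm1\}$. This order is $m_\nu$. For primes this follows from admissibility, and for powers of 2 it follows because $3$ and $-1$ generate the unit group.

Coprime degrees multiply under addition, as in Brawley and Carlitz [2]. To see this, let $\theta,\theta'$ have coprime degrees $a,a'$ over $\mathbb F_3$, and let a power $F$ of the Frobenius map fix $\theta+\theta'$. Then

$$F\theta-\theta=\theta'-F\theta'\in\mathbb F_{3^a}\cap\mathbb F_{3^{a'}}=\mathbb F_3.$$

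If this element were nonzero, both $F$-orbits would have length 3, and 3 would divide both $a$ and $a'$. So $F$ fixes $\theta$ and $\theta'$, and $\theta+\theta'$ has degree $aa'$.

Thus $Q_0$ modulo 3 has an eigenvalue of degree $m_1\cdots m_d$, and its characteristic polynomial is irreducible modulo 3. By Theorem 5, $Q_0$ is nondegenerate. Since $Q_\gamma$ is affine in $\gamma$, Lemma 6 leaves only finitely many exceptional values.

For the harmonic trap, the values of $V$ have denominators prime to 3. Hence $Q_\gamma\equiv Q_0\pmod 3$ for $\gamma\in3\mathbb Z$, and Theorem 5 applies directly. ∎

**Example 3.** Theorem 6 covers every one-dimensional mesh $h=2^{-k}$ with $k\ge2$. It also covers $(q_1,q_2)=(128,107)$ in two dimensions and $(q_1,q_2,q_3)=(64,59,47)$ in three dimensions.

## 6 Conclusion

For a generic potential on any connected grid, the scalar function evaluated by the Newton–Bisection iteration determines the discrete GPE up to renumbering. Whenever the matrix has a nondegenerate quotient, we have found all matrices in $\mathcal S$ that share this function.

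These results concern exact data and discrete equations. They give no stability estimate and do not cover the continuum limit. We have also not decided nondegeneracy for the particular test matrices of [10]. The main open question is whether the hypothesis can be removed: must any two matrices in $\mathcal S$ with the same ground state eigenvalue curve have a common quotient?
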